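# Sparse precision clustering: Sample-size thresholds without eigenvalue bounds

Claude

*Autonomous unpublished manuscript*

## 1 Accuracy

We study the program

$$\begin{aligned}
\min_{\boldsymbol U,\{\Theta^l\}}\quad & Q(\boldsymbol U,\{\Theta^l\})=\sum_{k=1}^K \operatorname{tr}(S^k\Omega^k)-\log\det\Omega^k, \qquad (1)\\
\text{s.t.}\quad & \Omega^k=\sum_{l=1}^r u_{kl}\Theta^l,\\
& \Theta^l\succ0\text{ has at most } b \text{ nonzero entries},\\
& \boldsymbol U\in\{0,1\}^{K\times r}\text{ is a membership matrix with groups of size at least } h.
\end{aligned}$$

Here $S^k=X^k(X^k)^T/n$. The $p\times n$ matrices $X^k$ have independent $\mathcal N(0,(\Omega^k)^{-1})$ columns, for a true parameter that is feasible in (1). This is the estimator of Hu (2021) with a minimal group size added, since a small group can make $Q$ unbounded below.

We ask how many observations $nh$ per group are needed to recover well-separated groups when nothing is assumed about eigenvalues. Fix $(n,h,K,r,p,b)$. Say that a procedure *succeeds* if its worst-case probability of not returning the true partition tends to zero as the minimal Bhattacharyya distance between groups tends to infinity. Theorems 1.1–1.4 give the answer up to absolute constants.

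| Observations per group | Program (1) | Best procedure |
|---|---|---|
| $nh\le c\sqrt b$ | fails | fails |
| $C\sqrt b\le nh\le c\min\{p,\,b/n\}$ | misclassifies of order $b/(n^2h)$ categories in the worst case | succeeds |
| $nh\ge C\min\{p,\,\sqrt b+b/n\}$ | succeeds | succeeds |

The successes hold for all $r$ and $K$, with finite-sample bounds. The failures and the error count are proved for $r=2$, $K=4h$ and $b\ge2p$.

The likelihood can therefore be polynomially suboptimal. When $b\asymp p$ and $n=1$, of order $\sqrt p$ categories per group suffice, but (1) needs of order $p$. When $b\asymp p$ and $n\asymp\sqrt p$, it needs only a constant number. The results are statistical: neither procedure is claimed to run in polynomial time, and we do not claim that the finite separations required below are optimal.

### Notations

Throughout, $p,r,h\ge2$ and $p\le b\le p^2$. The absolute constants $C,c$ may change from line to line, while $C_0,C_1$ are fixed. Indexed parameters without hats are the true ones.

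1. $\Sigma^l=(\Theta^l)^{-1}$ and $\hat\Sigma^l=(\hat\Theta^l)^{-1}$: the covariance matrices.
2. $z_k,\hat z_k$ and $I_l,\hat I_l$: the true and estimated labels and groups. The confusion matrix is $D_{al}=|I_a\cap\hat I_l|$.
3. $\operatorname{err}(\hat{\boldsymbol U})=\min_\pi|\{k:\pi(\hat z_k)\ne z_k\}|$, over permutations $\pi$: the number of misclassified categories. It is at least Hu's $MCR=\max_{l,a\ne a'}\min\{D_{al},D_{a'l}\}$.
4. $\mathcal S_b$: the positive definite matrices with at most $b$ nonzero entries. They lie in at most $p^{2b}$ linear spaces of dimension at most $b$.
5. $B(\Theta,\Theta')=\frac12\sum_i\log\cosh(\frac12\log\lambda_i)$ and $d(\Theta,\Theta')=\max_i|\log\lambda_i|$: the Bhattacharyya and Thompson distances. Here $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $\Theta^{-1}\Theta'$.
6. $\Delta,\Delta_{\max}$: the minimum and maximum of $B(\Theta^a,\Theta^{a'})$ over $a\ne a'$. The minimum of $d(\Theta^a,\Theta^{a'})$ is $\Delta_T$, and $\Delta_T\ge4\Delta/p$.
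7. $\gamma=\log(Knp)+t$, where $t>0$ is a confidence parameter.
8. $\|\cdot\|$: the operator norm. $f_\Theta$: the density of $\mathcal N(0,\Theta^{-1})$.

Both distances are invariant under congruence and inversion. Adding one positive semidefinite matrix to both arguments does not increase $d$. The function $\sqrt B$ is a metric (Sra, 2016). Direct calculation gives

$$\sum_{i:\,|\log\lambda_i|\ge1}|\log\lambda_i|\le17B,\qquad \sum_i\log\Big(1+\frac{1+\lambda_i}{p}\Big)\le C(1+B),\tag{2}$$

$$\sqrt{f_\Theta f_{\Theta'}}=e^{-B(\Theta,\Theta')}f_{(\Theta+\Theta')/2}.\tag{3}$$

*Earlier work.* Hu (2021) states a tail bound for $MCR$ under eigenvalue bounds. That argument replaces the sparse minimizer by the unconstrained one, as its annotations point out. The guarantees of Rothman et al. (2008) for one population and of Hao et al. (2018) for clustering also restrict the spectrum.

Without such restrictions, the density estimation bounds of Devroye, Mehrabian and Reddad (2020) need at least of order $b$ observations. Anderson et al. (2024) cluster a fixed number of well-separated centered Gaussians from $\operatorname{poly}(p)$ observations. The scale $\sqrt b$ is familiar from the existence theory for the likelihood estimator (Gross and Sullivant, 2018). We know of no earlier clustering guarantee for this model with fewer than $p$ observations per group and no spectral assumption. The failure found here differs from the classical bias of the classification likelihood (Bryant and Williamson, 1978), which comes from overlap between groups.

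**Theorem 1.1.** *There are absolute constants $C_0,C_1$ with the following property. Put*

$$q=\Big\lfloor\frac{C_0b}{n^2h}\Big\rfloor\mathbf 1\{nh<C_0p\},\qquad \mathcal V=rb\gamma+r^2qn(\Delta_{\max}+p).$$

*Suppose $nh\ge C_0\sqrt b$ and $C_1r^2q\le h$. Then (1) has a minimizer almost surely. With probability at least $1-e^{-t}$, every minimizer satisfies*

$$n\sum_{k=1}^KB(\hat\Omega^k,\Omega^k)\le C_1(\mathcal V+K\log r),\tag{4}$$

*and, if $nh\Delta\ge5C_1(\mathcal V+K\log r)$, also*

$$\operatorname{err}(\hat{\boldsymbol U})\le\frac{C_1\mathcal V}{n\Delta}+Ke^{-n\Delta/16}.\tag{5}$$

*If $nh\ge C_0\min\{p,\sqrt b+b/n\}$, then $q=0$, the first two hypotheses hold, and $\mathcal V=rb\gamma$.*

In the last case, suppose also that $n\Delta\ge C(rb\log(Knp)+(K/h)\log r)$. Taking $t=cn\Delta/(rb)$ gives

$$\mathbb P(MCR>0)\le\exp\big(-cn\Delta/(rb)\big).$$

Under Hu's eigenvalue bounds and entrywise gap $\delta$, the distance $\Delta$ is at least of order $p^2\delta$. The exponent is then at least of order $np^2\delta/(rb)$, whereas the one stated there is of order $n\delta^2/(Krb)^2$.

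*Proof.* Let $Z^k=(\Omega^k)^{1/2}X^k$. Let $\ell_k(\Theta)$ be the log-likelihood ratio of $\Theta$ against $\Omega^k$ on $X^k$. For a set $J$ of categories, $X_J$ denotes their concatenated data. Put $\nu=\min\{\lceil n(q+1)/2\rceil,p\}$.

With probability at least $1-2e^{-t}/3$, two events hold. First, the chi-square tail bound gives $\|Z^k\|_F^2\le C(np+\gamma)$ for all $k$. Second,

$$\Sigma^{a}\preceq e^{C\gamma}\Big(X_JX_J^T+\lambda_\nu\big(X_J^T\Theta^{a'}X_J\big)\,\Sigma^{a'}\Big)\tag{6}$$

for all $a,a'\in[r]$ and all $J\subset I_a$ with $|J|=q+1$. This follows from Lemma 4 with $\sqrt y=e^{-t}/(3rpK)$, because the union bound is at most $rp(K\sqrt y)^{q+1}\le e^{-t}/3$.

Take any feasible point whose objective $\hat Q$ is at most the value $Q^*$ at the truth. Write $B_k=B(\hat\Omega^k,\Omega^k)$ and $\mathcal E=n\sum_kB_k$.

**1. A basic identity.** Let $W_k=(\hat\Omega^k+\Omega^k)/2$. By (3),

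$$\mathcal E+\frac n4(Q^*-\hat Q)=\sum_k\ell_k(W_k).\tag{7}$$

By (2), $\log\det(W_k\Sigma^{z_k})\le p+17B_k$. Hence

$$\ell_k(W_k)+\tfrac12\operatorname{tr}\big((X^k)^TW_kX^k\big)\le C(np+nB_k+\gamma).\tag{8}$$

Set $g=\lceil\gamma+\log(1+\mathcal E)\rceil$. Since (7) is nonnegative, summing (8) gives

$$\sum_k\operatorname{tr}\big((X^k)^TW_kX^k\big)\le e^{Cg}.\tag{9}$$

Let $a_l$ minimize $B(\hat\Theta^l,\Theta^a)$ over $a$, and let $\tau_l=1+\lfloor B(\hat\Theta^l,\Theta^{a_l})\rfloor$. Every estimated group has at least $h$ members, so

$$nh\sum_l(\tau_l-1)\le\mathcal E.\tag{10}$$

**2. Stray categories.** Call $k$ *stray* if $D_{z_k\hat z_k}\le q$. Each $\hat I_l$ contains at most $rq$ strays, and each of them has $B_k\le2\tau_l+2\Delta_{\max}$. By (8) and (10),

$$\sum_{k\text{ stray}}\ell_k(W_k)\le Cr^2q(np+n\Delta_{\max}+\gamma)+\frac{Crq}{h}\mathcal E\le C\mathcal V+\frac{\mathcal E}8.\tag{11}$$

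For the last step we take $C_1$ large. We also use that $q\ge1$ forces $r\le h$, and hence $rq\le C_0b$.

**3. The other categories restrict $\hat\Theta^l$.** Assume in this step that $nh<C_0p$. The definitions of $q$ and $\nu$, together with $b/p\le\sqrt b$, give

$$\sqrt b+b/\nu\le3nh/C_0.\tag{12}$$

Let $A_l=\{a:D_{al}>q\}$. Groups with $A_l=\emptyset$ contain only strays and need no further treatment. For the others, set

$$\Phi_l=\Big(\sum_{a\in A_l}\Sigma^a\Big)^{-1}.$$

This matrix is determined by $\hat z$, and $\Phi_l\preceq\Theta^a$ for all $a\in A_l$.

For $a\in A_l$, choose $J\subset I_a\cap\hat I_l$ of size $q+1$. Since $\hat\Theta^l\preceq2W_k$ for $k\in J$, (9) implies $X_JX_J^T\preceq e^{Cg}\hat\Sigma^l$. Then (2) gives

$$\lambda_\nu\big(X_J^T\Theta^{a_l}X_J\big)\le e^{Cg}\lambda_\nu(\Theta^{a_l}\hat\Sigma^l)\le e^{Cg+17\tau_l/\nu}.$$

Apply (6) with $a'=a_l$ and sum over $a\in A_l$. This yields

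$$\Phi_l^{-1}\preceq\frac{R_l}{p}\big(\hat\Sigma^l+\Sigma^{a_l}\big),\qquad R_l=e^{Cg+17\tau_l/\nu}.$$

By the second inequality in (2),

$$\log\det\big(I+\Phi_l^{-1}\hat\Theta^l/R_l\big)\le C\tau_l.\tag{13}$$

**4. Discretization.** Let $\eta=e^{-Cg}$. If $nh<C_0p$, apply Lemma 3(a) to the set defined by (13). The logarithm of the number of cells is at most $Cbg+C(\sqrt b+b/\nu)\tau_l$. If $nh\ge C_0p$, apply Lemma 3(b) with center $\Theta^{a_l}$ instead. The bound is then $Cbg+Cp\tau_l$.

These constants do not depend on $C_0$. Using (12) in the first case, we can choose $C_0$ so that the number $N_l$ of cells always satisfies

$$\log N_l+\tau_l\le Cbg+nh(\tau_l-1)/8.\tag{14}$$

The partition depends only on $(\hat z,g,a_l,\tau_l)$. Fix one representative per cell in advance, and let $\tilde\Theta^l$ represent the cell of $\hat\Theta^l$. For non-stray $k\in\hat I_l$, put $\tilde W_k=(\tilde\Theta^l+\Omega^k)/2$. Then $d(W_k,\tilde W_k)\le\eta$; in the first case this uses $\Omega^k\succeq\Phi_l$. By (9), with a large enough constant in $\eta$,

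$$\sum_{k\text{ not stray}}\big[\ell_k(W_k)-\ell_k(\tilde W_k)\big]\le\eta Knp+\eta\sum_k\operatorname{tr}\big((X^k)^TW_kX^k\big)\le1.$$

**5. A weighted union bound.** This step follows the coding argument of Barron and Cover (1991). Put $\omega=e^{-n\Delta/16}$ and

$$w(\hat z)=\frac13\Big[\mathbf 1\{\hat z=z\}+r^{-K}+\frac{\omega^{\operatorname{err}(\hat{\boldsymbol U})}}{r!\,(1+r\omega)^K}\Big].$$

Give the choice $(\hat z,g,(a_l,\tau_l,\tilde\Theta^l)_l)$ the weight $w(\hat z)\,2^{-g}\prod_l(r2^{\tau_l}N_l)^{-1}$. These weights sum to at most one.

For each fixed choice, $\exp\sum_{k\text{ not stray}}\ell_k(\tilde W_k)$ has mean one. By Markov's inequality, with probability at least $1-e^{-t}/3$, each of these variables is at most $3e^t$ divided by its weight. Together with (10), (11) and (14), this gives

$$\sum_k\ell_k(W_k)\le\frac{\mathcal E}4+C\mathcal V+Crb\log(1+\mathcal E)+\log\frac1{w(\hat z)}.$$

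Use $a\log(1+x)\le x/4+a\log(4a)$ for $a\ge1$, and $\log(rb)\le2\gamma$. Then (7) becomes

$$\frac{\mathcal E}2+\frac n4(Q^*-\hat Q)\le C\mathcal V+\log\frac1{w(\hat z)}.\tag{15}$$

If there are no strays, $\mathcal V$ can be replaced by $rb\gamma$ in (15).

The second term of $w$ gives (4). It also shows that the feasible set $\{Q\le Q^*\}$ is compact, so a minimizer exists. Since $t$ is arbitrary, existence holds almost surely.

It remains to count errors. If $z_k\ne a_{\hat z_k}$, the triangle inequality for $\sqrt B$ gives $B_k\ge\Delta/4$. If $l\mapsto a_l$ missed a group, we would have $\mathcal E\ge nh\Delta/4$, contrary to (4). So this map is a permutation, and $\mathcal E\ge n\Delta\operatorname{err}(\hat{\boldsymbol U})/4$. The third term of $w$ in (15) gives

$$\mathcal E\le C\mathcal V+2Kr\omega+n\Delta\operatorname{err}(\hat{\boldsymbol U})/8.$$

Our hypothesis and $K\ge rh$ imply $n\Delta\ge16r$, and (5) follows. □

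For $r=2$, the right side of (5) tends to a constant multiple of $q$ as $\Delta\to\infty$. The next theorem shows that this term is real, even when the two groups differ only by a diagonal rescaling.

**Theorem 1.2.** *Let $r=2$, $|I_1|=|I_2|=2h$, $b\ge2p$ and $s=36nh\le p$. Suppose*

$$u=\min\Big\{h,\Big\lfloor\frac{b}{432n^2h}\Big\rfloor\Big\}\ge1.$$

*Take $\Sigma^1=I_p$ and $\Sigma^2=\operatorname{diag}(RI_s,I_{p-s})$ with $R\ge1$, so that $\Delta\to\infty$ as $R\to\infty$.*

*(a) The probability that the true partition attains the minimum in (1) tends to zero as $R\to\infty$.*

*(b) If $nh\ge C\sqrt b$, that probability is at most $0.1$ once $\log R\ge C(n^2h^2/b+\log p)$.*

*(c) If $nh\ge C\sqrt b$, then with probability tending to one as $R\to\infty$, every minimizer has $\operatorname{err}(\hat{\boldsymbol U})\ge3u/4$.*

The conditions on $s$ and $u$ hold whenever $nh\le c\min\{p,\sqrt b+b/n\}$. By (b), a variance ratio polynomial in $p$ already causes failure when, in addition, $C\sqrt b\le nh=O(\sqrt{b\log p})$.

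*Proof.* Write $X^k=(\Sigma^{z_k})^{1/2}Z^k$, and keep the $Z^k$ fixed as $R$ varies. We move $u$ categories to the wrong group and fit them there by regression on a few coordinates.

Choose $J\subset I_2$ with $|J|=u$. Let $H$ be the first $v=2nu+1$ coordinates and $F$ the next $s-v$. Let $Z_H,Z_F$ be the corresponding rows of $Z_J$, and put

$$G=Z_F(Z_H^TZ_H)^{-1}Z_H^T.$$

Then $GZ_H=Z_F$. The mean of an inverse Wishart matrix gives $\mathbb E\|G\|_F^2=|F|\,nu/(v-nu-1)\le s$. Define $\Theta$ by

$$x^T\Theta x=R^{-1}\|x_H\|^2+\|x_F-Gx_H\|^2+\sum_{i>s}x_i^2.$$

It has determinant $R^{-v}$ and at most $p+2vs\le p+216n^2hu\le b$ nonzero entries.

Assign $I_1\cup J$ to $\Theta$, and the other categories to $\Theta^2$. This point is feasible. The middle term of $x^T\Theta x$ vanishes on every observation from $J$. Thus the first $s$ coordinates contribute at most $Y$ to $\sum_{k\in I_1\cup J}\operatorname{tr}(S^k\Theta)$, for a random variable $Y\ge0$ that does not depend on $R$ and has $\mathbb EY\le6hs$. All other trace contributions equal those at the truth. The objective $Q'$ at this point therefore satisfies

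$$Q'\le Q^*+\big[(2h+u)v-us\big]\log R+Y\le Q^*-\tfrac34us\log R+Y.\tag{16}$$

**(a)** Let $Q_0$ be the infimum of $Q$ at the true partition. Diagonal scaling preserves $\mathcal S_b$, so $Q_0-Q^*$ does not depend on $R$. If it equals $-\infty$, it is not attained. Otherwise (16) gives $Q'<Q_0$ for all large $R$.

**(b)** Theorem 1.1 applies, and the true partition has no strays. Also $Kn\le p$. By (15) with $t=3$, we have $Q_0\ge Q^*-Cb(\log p)/n$ with probability at least $0.95$. With probability at least $0.95$ we also have $Y\le120hs$. In this range $u\ge cb/(n^2h)$, so (16) gives $Q'<Q_0$ under the stated bound on $R$.

**(c)** Let $O(1)$ denote almost surely finite quantities that are bounded in $R$. Suppose $\operatorname{err}(\hat{\boldsymbol U})<3u/4$. After relabeling,

$$|\hat I_a\cap I_a|\ge2h-\operatorname{err}(\hat{\boldsymbol U})\ge h,\qquad a=1,2.$$

Apply Lemma 5 to the standardized data of $\hat I_a\cap I_a$ and rescale diagonally. This gives a random $\xi>0$, independent of $R$, such that

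$$\sum_{k\in\hat I_a}\operatorname{tr}(S^k\Theta')\ge\xi\operatorname{tr}(\Sigma^a\Theta')\qquad\text{for all }\Theta'\in\mathcal S_b.$$

So $\hat I_a$ contributes at least $|\hat I_a|\log\det\Sigma^a-O(1)$ to the objective. The total is at least $(2h-\operatorname{err}(\hat{\boldsymbol U}))s\log R-O(1)$. In contrast, (16) is at most $(2h-3u/4)s\log R+O(1)$. There are finitely many partitions, so the claim follows. □

The likelihood is misled because it can explain an outlying category by inflating a few directions. We next give a procedure that uses no determinants.

For a set $J$ of $j$ categories, let $S_J=j^{-1}\sum_{k\in J}S^k$. Define

$$\psi_J(M)=\log\sup_{\Theta\in\mathcal S_b}\frac{\operatorname{tr}(\Theta M)}{\operatorname{tr}(\Theta S_J)},\qquad \rho(k,k')=\max_{|J|=j,\ k,k'\notin J}\big|\psi_J(S^k)-\psi_J(S^{k'})\big|.$$

The ratio is a sparse analogue of the Mahalanobis distance, and can be finite when $S_J$ is singular. Comparing items through their fits to many small subsets is an idea from J-linkage (Toldo and Fusiello, 2008) and spectral curvature clustering (Chen and Lerman, 2009).

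**Theorem 1.3.** *Let $j\le h-1$ and $nj\ge C_0\sqrt b$. Suppose*

$$\Delta_T\ge C\Big(1+\frac jn+\frac b{nj}\Big)\gamma.$$

*Then, with probability at least $1-e^{-t}$, single linkage on $\rho$, stopped at $r$ groups, returns the true partition. In particular, if $nh\ge2C_0\sqrt b$, the choice $j=\lceil C_0\sqrt b/n\rceil$ works whenever $\Delta_T\ge C\sqrt b\,\gamma$, and hence whenever $\Delta\ge Cp\sqrt b\,\gamma$.*

*Proof.* The law of $X_J$ is absolutely continuous with respect to that of $nj$ standard Gaussian vectors. By Lemma 5, all the values $\psi_J(S^k)$ and $\psi_J(\Sigma^a)$ are therefore finite almost surely. We use three events, each of probability at least $1-e^{-t}/3$.

**1. Upper comparison.** By Markov's inequality, $\operatorname{tr}(\Omega^kS^k)\le3Kpe^t$ for all $k$. Then $S^k\preceq e^{C\gamma}\Sigma^{z_k}$, so $\psi_J(S^k)\le\psi_J(\Sigma^{z_k})+C\gamma$ for every $J$.

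**2. Lower comparison.** Fix $J$ and $k\notin J$. Choose $\Theta$, as a function of $X_J$, that attains the supremum in $\psi_J(\Sigma^{z_k})$ within a factor two. It is independent of $X^k$. Keeping only the largest eigenvalue of $\Theta\Sigma^{z_k}$ gives

$$\operatorname{tr}(\Theta S^k)\ge\operatorname{tr}(\Theta\Sigma^{z_k})\,\chi_n^2/(np).$$

Now $\mathbb P(\chi_n^2\le y^2)\le y^n$, and there are at most $K^{j+1}$ pairs $(J,k)$. A union bound and step 1 yield

$$\big|\psi_J(S^k)-\psi_J(\Sigma^{z_k})\big|\le C(1+j/n)\gamma\qquad\text{for all }J\text{ and }k\notin J.\tag{17}$$

**3. Subsets of one group.** For each $k$, fix $J_k\subset I_{z_k}\setminus\{k\}$ of size $j$. Lemma 5 and a union bound give $\psi_{J_k}(\Sigma^{z_k})\le C(1+b/(nj))\gamma$ for all $k$.

If $z_k=z_{k'}$, then (17) gives $\rho(k,k')\le C(1+j/n)\gamma$. Otherwise write $a=z_k$ and $a'=z_{k'}$. After exchanging $k$ and $k'$ if necessary, $\lambda_1(\Theta^a\Sigma^{a'})\ge e^{\Delta_T}$. Taking $\Theta=\Theta^a$ in the supremum and using step 1 gives $\psi_{J_k}(\Sigma^{a'})\ge\Delta_T-C\gamma$. By (17) and step 3,

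$$\rho(k,k')\ge\Delta_T-C\Big(1+\frac jn+\frac b{nj}\Big)\gamma.$$

Every within-group value of $\rho$ is thus smaller than every between-group value. □

No procedure can work below the order $\sqrt b$. The proof is the standard second-moment calculation for a spiked covariance matrix, made uniform in the size of a negative spike.

**Theorem 1.4.** *Let $r=2$, $K=4h$, $b\ge2p$ and $nh\le c\sqrt b$. For every estimator $\hat{\boldsymbol U}$ and every $\Delta_0<\infty$, there is a feasible parameter with $\Delta\ge\Delta_0$ under which $\mathbb P(\operatorname{err}(\hat{\boldsymbol U})\ge h/2)\ge2/3$.*

*Proof.* Let $m=\lfloor\sqrt{b/2}\rfloor$, and let $v$ be a uniform unit vector on the first $m$ coordinates. Take $\Sigma^1=I$ and $\Sigma^2=I-\beta vv^T$ with $0<\beta<1$. Both inverses lie in $\mathcal S_b$, and $\Delta\ge\Delta_0$ when $\beta$ is close to one.

Fix a balanced partition and put $N=2nh$. Let $P$ be the law of the data averaged over $v$, and let $P_0$ be the standard Gaussian law. For an independent copy $v'$, the variable $\langle v,v'\rangle^2$ has the $\operatorname{Beta}(\frac12,\frac{m-1}2)$ law. Hence

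$$1+\chi^2(P,P_0)=\mathbb E\big(1-\beta^2\langle v,v'\rangle^2\big)^{-N/2}\le\frac{\Gamma(\frac{m-1-N}2)\,\Gamma(\frac m2)}{\Gamma(\frac{m-N}2)\,\Gamma(\frac{m-1}2)}\le\sqrt{\frac{m-1}{m-2-N}}.$$

The last step uses $\sqrt{x-1/2}\le\Gamma(x+1/2)/\Gamma(x)\le\sqrt x$. For small $c$ the right side is at most $1.01$. The total variation distance between $P$ and $P_0$ is then at most $0.05$.

Now draw the balanced partition uniformly, and code the labels by $\pm1$. Under $P_0$, $\hat z$ is independent of $z$, so $\mathbb E\langle\hat z,z\rangle^2\le K^2/(K-1)$. The event $\operatorname{err}(\hat{\boldsymbol U})<h/2$ means $|\langle\hat z,z\rangle|>3K/4$. Under $P_0$ it has probability at most $16/(9(K-1))\le16/63$. Its average probability under the model is therefore below $1/3$. □

### Useful lemmas

**Lemma 1.** *Let $L$ be a space of symmetric $p\times p$ matrices of dimension at most $m$, where $m\ge p$. For $\kappa\ge1$, the set $\{A\in L:0\preceq A\preceq2I,\ \operatorname{tr}A\le\kappa\}$ can be split into at most $\exp(C\kappa\sqrt m)$ cells of operator-norm diameter at most $1/25$.*

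*Proof.* We use two published results. In both, $g$ is a standard Gaussian vector.

- Bandeira, Boedihardjo and van Handel (2023, Theorem 1.2 and (1.11)): for symmetric $p\times p$ matrices $M_i$,
$$\mathbb E\Big\|\sum_ig_iM_i\Big\|\le C\Big\|\sum_iM_i^2\Big\|^{1/2}+C(\log p)^{3/2}\sup_{\|M\|_F\le1}\Big(\sum_i\langle M_i,M\rangle^2\Big)^{1/2}.$$
- The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986): for a seminorm $\phi$, the Euclidean ball of radius $\varrho$ can be covered by at most $\exp(C\varrho^2(\mathbb E\phi(g))^2/\eta^2)$ sets of $\phi$-diameter at most $\eta$.

Let $(E_i)$ be a Frobenius-orthonormal basis of $L$. Put $G=\sum_ig_iE_i$ and $V=\sum_iE_i^2$. Let $H$ be spanned by the eigenvectors of $V$ with eigenvalue above $\sqrt m$. Since $\operatorname{tr}V\le m$, we have $\dim H\le\sqrt m$. Write $P_H$ for the projection onto $H$, and $P=I-P_H$.

For a unit vector $x$, the variable $x^TGx$ has variance at most one. A net on the unit sphere of $H$ gives $\mathbb E\|P_HGP_H\|\le Cm^{1/4}$. Also

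$$\sum_i(PE_iP)^2\preceq PVP\preceq\sqrt m\,I,\qquad\sum_i\langle PE_iP,M\rangle^2\le\|M\|_F^2.$$

The first cited result and $p\le m$ give $\mathbb E\|PGP\|\le Cm^{1/4}$.

Let $\eta=150^{-2}$ and $\phi(A)=\|P_HAP_H\|+\|PAP\|$. Our matrices satisfy $\|A\|_F^2\le2\kappa$. The second cited result splits them into $\exp(C\kappa\sqrt m)$ cells of $\phi$-diameter at most $\eta$.

It remains to control the off-diagonal block. Fix $A_0$ in a cell. Let $F$ be spanned by the eigenvectors of $PA_0P$ with eigenvalue above $\eta$, so that $\dim F\le\kappa/\eta$. Put $F'=(H\oplus F)^\perp$. Every $A$ in the cell has $\|P_{F'}AP_{F'}\|\le2\eta$, and positivity then gives $\|P_HAP_{F'}\|\le2\sqrt\eta$.

The blocks $P_HAP_F$ lie in a ball of radius two in a normed space of dimension at most $\kappa\sqrt m/\eta$. A volume bound splits the cell into $\exp(C\kappa\sqrt m)$ parts on which this block varies by at most $\eta$. Each part has diameter at most $2\eta+4\sqrt\eta\le1/25$. □

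**Lemma 2.** *Let $L$ be as in Lemma 1 and $\tau\ge1$. The set $\{A\in L:A\succeq0,\ \log\det(I+A)\le\tau\}$ can be split into at most $\exp(C\tau\sqrt m)$ cells on which $d(I+A,I+A')\le1/10$.*

*Proof.* Put $M_j(A)=I+2^{-j}A$ and $j_*=\lceil2\tau\rceil+4$. Call a set *good at level $j$* if $d(M_j(A),M_j(A'))\le1/10$ on it. Since $\|A\|\le e^\tau$, the whole set is good at level $j_*$.

Let $\kappa_j(A)=1+\lfloor\operatorname{tr}(2^{-j}AM_j(A)^{-1})\rfloor$. The inequality $\frac x{1+x}\le2\log\frac{1+2x}{1+x}$ and telescoping give

$$\sum_{j=1}^{j_*}\kappa_j(A)\le j_*+2\tau.$$

There are at most $2^{j_*+2\tau}$ such integer sequences. Split the set according to this sequence, and fix one of them.

Suppose a cell is good at level $j\ge1$, and let $M=M_j(A_0)$ for one of its members. The matrices $2^{-j}M^{-1/2}AM^{-1/2}$ satisfy the conditions of Lemma 1 with $\kappa=2\kappa_j$. So the cell splits into $\exp(C\kappa_j\sqrt m)$ parts on which

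$$\pm\big(M_{j-1}(A)-M_{j-1}(A')\big)\preceq\tfrac2{25}M\preceq0.09\,M_{j-1}(A').$$

These parts are good at level $j-1$. Continue to level zero and multiply the counts. □

**Lemma 3.** *Let $\Phi\succ0$, $\tau\ge1$, $R\ge1$ and $0<\eta\le1$.*

*(a) The set $\{\Theta\in\mathcal S_b:\log\det(I+\Phi^{-1}\Theta/R)\le\tau\}$ can be split into at most $\exp(C\tau\sqrt b+Cb\log(pR/\eta))$ cells on which $d(\Phi+\Theta,\Phi+\Theta')\le\eta$.*

*(b) The set $\{\Theta\in\mathcal S_b:B(\Theta,\Phi)\le\tau\}$ can be split into at most $\exp(C\tau p+Cb\log(p/\eta))$ cells on which $d(\Theta,\Theta')\le\eta$.*

*Proof.* We first describe a refinement. Suppose a set of positive definite matrices has $d$-diameter at most $D$ and lies in an affine space of dimension at most $b$. Fix a member $M$. In the norm $\|M^{-1/2}\cdot M^{-1/2}\|$, the set lies within $e^D$ of $M$. A volume bound splits it into $(Ce^{2D}/\eta)^b$ parts of diameter at most $\eta e^{-D}$ in this norm. Each part has $d$-diameter at most $\eta$.

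**(a)** Split by support, and apply Lemma 2 to $A=\Phi^{-1/2}\Theta\Phi^{-1/2}/R$ with $m=b$. We have $\Phi+\Theta\preceq R\Phi+\Theta\preceq R(\Phi+\Theta)$. So on each cell the matrices $\Phi+\Theta$ have $d$-diameter at most $1+\log R$. Now refine.

**(b)** After a congruence, take $\Phi=I$. By (2), $\log\det(I+\Theta/p)\le C\tau$. Apply Lemma 2 to $\Theta/p$ in the space of all symmetric matrices, with $m=p^2$.

Within a cell, fix one matrix $M=I+\Theta_0/p$ and put $A=M^{1/2}\Theta^{-1}M^{1/2}/p$. From $M/2\preceq I+\Theta/p\preceq2M$ and (2),

$$A\succeq\frac I{2p^2},\qquad\log\det(I+A)\le\log\det\Big(I+\frac{2(I+\Theta^{-1})}p\Big)\le C\tau.$$

Apply Lemma 2 again, now to $A$. Since $A\preceq I+A\preceq3p^2A$, we obtain $\exp(C\tau p)$ cells on which $d(\Theta,\Theta')=d(A,A')\le C\log p$. Undo the congruence, split by support, and refine. □

The next lemma is what limits the gain from misclassification. It shows that the observations control the whole covariance matrix, up to a remainder given by their $\nu$-th eigenvalue.

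**Lemma 4.** *Let $X=\Sigma^{1/2}Z$, where $Z$ is a standard Gaussian $p\times N$ matrix. Fix $\Theta\succ0$ and $0<y\le1$, and let $\nu=\min\{\lceil N/2\rceil,p\}$. With probability at least $1-py^{N/2}$,*

$$\Sigma\preceq\frac{2p^2(1+\|Z\|^2)}{y^4}\Big(XX^T+\lambda_\nu(X^T\Theta X)\,\Theta^{-1}\Big).$$

*Proof.* By a congruence and a rotation of $Z$, assume that $\Theta=I$ and $\Sigma=\operatorname{diag}(\mu_1\ge\dots\ge\mu_p)$. Write $X=X_1+X_2$ and $\Sigma=\Sigma_1+\Sigma_2$, where the first terms keep the first $\nu$ rows. Let $Z_1$ consist of the first $\nu$ rows of $Z$.

The squared distance of each row of $Z_1$ from the span of the others is $\chi^2_{N-\nu+1}$. With the stated probability, all these distances are at least $y$. Their inverse squares sum to $\operatorname{tr}(Z_1Z_1^T)^{-1}$, so $Z_1Z_1^T\succeq\alpha I$ with $\alpha=y^2/p$.

It follows that $X_1X_1^T\succeq\alpha\Sigma_1$. By interlacing, $\lambda_\nu(XX^T)\ge\alpha\mu_\nu$. Finally,

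$$\Sigma_2\preceq\mu_\nu I,\qquad X_1X_1^T\preceq2XX^T+2X_2X_2^T\preceq2XX^T+2\mu_\nu\|Z\|^2I.$$

Combining these four bounds proves the claim. □

**Lemma 5.** *Let $S$ be the sample second-moment matrix of $N\ge C_0\sqrt b$ independent $\mathcal N(0,\Sigma)$ vectors. With probability at least $1-e^{-t}$,*

$$\log\sup_{\Theta\in\mathcal S_b}\frac{\operatorname{tr}(\Theta\Sigma)}{\operatorname{tr}(\Theta S)}\le C\Big(1+\frac bN\Big)(\log p+t).$$

*In particular, the supremum is finite almost surely.*

*Proof.* Put $\Phi=\Sigma^{-1}$, $R=e(2pe^t+1)$ and $\tau(\Theta)=\log\det(I+\Sigma\Theta/R)$. By Markov's inequality, $\operatorname{tr}(\Phi S)\le2pe^t$ with probability at least $1-e^{-t}/2$. Work on this event.

For each integer $i\ge1$, split $\{\Theta\in\mathcal S_b:i-1<\tau(\Theta)\le i\}$ by Lemma 3(a) with $\eta=1$. Fix a representative in every cell. If a cell contains a matrix with $\operatorname{tr}(\Theta S)=1$, its representative satisfies

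$$\operatorname{tr}(\Theta'S)\le e\operatorname{tr}((\Phi+\Theta)S)\le R.$$

For a fixed representative,

$$\mathbb P\big(\operatorname{tr}(\Theta'S)\le R\big)\le e^{N/2}\,\mathbb E\,e^{-N\operatorname{tr}(\Theta'S)/(2R)}=e^{N(1-\tau(\Theta'))/2}\le e^{N-Ni/2}.$$

For large $C_0$, the number of representatives at level $i$ is at most $\exp(Ni/4+Cb\log(pR))$. Let $i_0=\lceil C(1+b(\log p+t)/N)\rceil$. The union bound over all $i>i_0$ is then at most $e^{-t}/2$.

Outside these events, every $\Theta\in\mathcal S_b$ with $\operatorname{tr}(\Theta S)=1$ has $\tau(\Theta)\le i_0$. Hence $\operatorname{tr}(\Theta\Sigma)\le Re^{i_0}$, which proves the bound. □
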